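# Competing with every prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Bayesian strategy* treats the outcomes as i.i.d., puts a prior on their common law, and in each round takes the action that is best under its posterior. We ask whether an online learner can do nearly as well, on an arbitrary sequence of length $T$, as the Bayesian whose prior is best in hindsight. Earlier guarantees cover parametric families of priors. We allow every prior under which all outcome probabilities are at least $\varepsilon$.

For two outcomes, we show that the minimax number of extra mistakes is of order $\min\{T,\;T^{2/3}(\log\log(1/\varepsilon))^{1/3}\}$. One simple forecaster attains the upper bound for all bounded losses at once. With three outcomes, the number of extra mistakes is linear in $T$ even for constant $\varepsilon$. For Lipschitz losses such as the Brier score, sublinear regret is possible for any number $k$ of outcomes, but the worst-case exponent of $T$ tends to one exponentially fast in $k$.

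## 1 Introduction

A café owner decides each morning whether to open the terrace, and the right decision depends on whether it will rain. A statistician would advise the owner to choose a prior for the chance of rain, update it every evening, and do whatever is best under the posterior. Different statisticians bring different priors, and at the end of the season one of them will have given the best advice. The weather need not follow the model that any of them had in mind. Can the owner, deciding day by day, do almost as well as the best of all possible statisticians?

We call such an adviser a *Bayesian strategy*. These strategies are the optimal ones for exchangeable processes, which makes them a natural baseline for arbitrary sequences. Han, Rakhlin and Sridharan (2013) proposed competing with the best prior in hindsight and treated a family of Beta priors. We are not aware of any bound for priors of unrestricted shape.

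Under the logarithmic loss the question is easy. A mixture never gives a sequence more probability than its best component does, so no prior beats the best constant forecast. Other losses behave differently. Let the sequence consist of $T/2$ ones followed by $T/2$ zeros, and let the prior be uniform on $\{0.4,0.9\}$. Each one raises the posterior log-odds by $\log(9/4)$ and each zero lowers them by $\log 6$. This Bayesian makes about $0.23T$ mistakes, while each constant guess makes $T/2$. Low regret in the usual sense is therefore not enough.

We determine when sublinear regret is possible. The only restriction on the prior is that all outcome probabilities are at least some $\varepsilon>0$.

For two outcomes, we find the minimax number of extra mistakes up to a universal constant, for all $T$ and $\varepsilon$. It is of order $T^{2/3}(\log\log(1/\varepsilon))^{1/3}$ until this quantity reaches $T$. The class of strategies is too large for a counting argument, since it can produce $2^{T/2}$ different sequences of guesses on a single sequence of outcomes. We show instead that every bend in the decision boundary of a Bayesian uses up part of a decreasing potential. As a result, each Bayesian is nearly matched by a sequence of guesses that rarely switches.

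For three or more outcomes, the answer depends on the loss. Under the zero-one loss the regret is at least $T/8$. Under Lipschitz losses it is sublinear for every fixed $k$, although in the worst case the horizon needed for a small regret per round is doubly exponential in $k$. Table 1 collects these results.

### 1.1 Related work

Prediction of individual sequences goes back to Hannan (1957); see Cesa-Bianchi and Lugosi (2006). Baselines that react to the past include finite-state predictors (Feder, Merhav and Gutman, 1992), classes with small covering numbers (Cesa-Bianchi and Lugosi, 1999), and countable classes (Lehrer, 2003).

The closest work is that of Han, Rakhlin and Sridharan (2013). They bound the regret against a class of strategies by a sequential Rademacher complexity. For binary outcomes, they obtain regret $O(\sqrt T)$ against a two-parameter family of estimates derived from Beta priors, scored by the absolute loss. Our class of priors is infinite dimensional, and we score the Bayes action, which may be a discontinuous function of the posterior.

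Kleinberg, Paes Leme, Schneider and Teng (2023) and Luo, Senapati and Sharan (2024) construct forecasters whose regret against the best *constant* forecast is $O(\sqrt T)$ for all bounded proper losses. Like Kleinberg et al., we use the decomposition of binary proper losses into threshold losses, due to Schervish (1989).

Our binary forecaster runs online gradient descent (Zinkevich, 2003) at each threshold, and we use its ability to track switching sequences in the sense of Herbster and Warmuth (1998). Rates of the form $V^{1/3}T^{2/3}$ are familiar from Besbes, Gur and Zeevi (2015), where $V$ is a variation budget imposed on the environment. Blocks with hidden signs, which we use in a lower bound, are standard there. In our problem the environment is unrestricted, and the budget comes from Bayes' rule.

Boundaries defined by mixtures of likelihood ratios are classical in sequential analysis (Robbins and Siegmund, 1970). Approximation of convex functions by maxima of affine functions on a whole domain is also classical (Bronshtein, 1976), but it needs too many pieces for our purpose. We approximate only along a path, by an induction on the dimension similar in spirit to that of Rackoff (1978).

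## 2 Problem setup

Let $\mathcal Y$ be a set of $k$ outcomes and let $\Delta_k$ be the set of distributions on $\mathcal Y$. A sequence $y_1,\dots,y_T\in\mathcal Y$ is fixed in advance. In round $t$, the learner announces a possibly random forecast $\hat p_t\in\Delta_k$, observes $y_t$, and suffers the loss $\ell(\hat p_t,y_t)\in[0,1]$.

Let $\mathcal G_\varepsilon$ be the set of all priors on $\{\theta\in\Delta_k:\min_y\theta_y\ge\varepsilon\}$. The Bayesian strategy with prior $G$ forecasts
$$
p^G_t(y)=\frac{\int\theta_y\prod_{s<t}\theta_{y_s}\,dG(\theta)}{\int\prod_{s<t}\theta_{y_s}\,dG(\theta)} .
$$
Throughout, $T\ge2$ and $0<\varepsilon\le\min\{1/4,1/k\}$. We write
$$
V=\log\log(1/\varepsilon),
$$
so that $V>0.32$. The letter $C$ denotes a universal constant whose value may change between occurrences.

### 2.1 Regret

The regret of the learner is
$$
\mathfrak R_T=\mathbb E\sum_{t=1}^T\ell(\hat p_t,y_t)-\inf_{G\in\mathcal G_\varepsilon}\sum_{t=1}^T\ell(p_t^G,y_t).
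$$
The prior in the infimum may depend on the whole sequence. Our lower bounds use random sequences that do not depend on the learner's forecasts. A bound on the average regret then holds for at least one fixed sequence.

### 2.2 Loss functions

We assume that $\ell$ is *proper*, that is, $\mathbb E_{y\sim p}\,\ell(p,y)\le\mathbb E_{y\sim p}\,\ell(q,y)$ for all $p,q\in\Delta_k$. This covers every decision problem with losses in $[0,1]$ in which best responses exist: fix a best response to each $p$, and let $\ell(p,y)$ be its loss.

The *zero-one loss* guesses a most likely outcome under $p$, with ties broken by any fixed rule, and charges one for a mistake. A loss is *$\kappa$-Lipschitz* if $|\ell(p,y)-\ell(q,y)|\le\kappa\|p-q\|_1$ for all $p,q,y$. The Brier score is an example.

| | Two outcomes | $k\ge3$ outcomes |
|---|---|---|
| Zero-one loss | $\Theta(\min\{T,V^{1/3}T^{2/3}\})$ [Section 3] | $\Theta(T)$ [Section 4] |
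| Lipschitz losses | $O(V^{1/3}T^{2/3})$ [Section 3] | at most $T^{1-2^{-O(k\log k)}}$, and for some loss at least $T^{1-2^{-\Omega(k)}}$ [Section 5] |

*Table 1: Minimax regret against all priors in $\mathcal G_\varepsilon$. In the last column, $k$ and $\varepsilon\le1/(13k)$ are fixed and $T$ is large. The last lower bound is for $k\ge7$.*

## 3 Two outcomes: arbitrary losses

In this section $\mathcal Y=\{0,1\}$, and a distribution is identified with the probability of a one. A *threshold rule at* $\tau\in[0,1]$ is a map $A:[0,1]\to\{0,1\}$ with $A(p)=0$ for $p<\tau$ and $A(p)=1$ for $p>\tau$. The following form of Schervish's representation reduces every loss to threshold rules.

**Lemma 1.** *For every proper loss there are threshold rules $A_c$ at points $\tau_c$, for $c\in[-1,1]$, such that*
$$
\ell(p,y)=\ell(0,0)+y-\int_{-1}^1A_c(p)\,(y-\tau_c)\,dc .
$$

*Proof.* Let $H(p)=p\,\ell(p,1)+(1-p)\,\ell(p,0)$ and $J(p)=\ell(p,1)-\ell(p,0)$. By properness, $H$ is concave and $1$-Lipschitz, and $J(p)$ is a supergradient at $p$. Hence $J$ is nonincreasing and
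$$
\ell(p,y)=H(p)+J(p)(y-p)=\ell(0,0)+\int_0^pJ(q)\,dq+J(p)(y-p).
$$
The function $A_c(p)=\mathbb 1\{J(p)<c\}$ is a threshold rule at some $\tau_c$. Now substitute $J(p)=1-\int_{-1}^1A_c(p)\,dc$ and use $\int_0^pA_c(q)\,dq=A_c(p)(p-\tau_c)$. ∎

### 3.1 Decision boundaries

Fix $\tau\in(0,1)$ and define
$$
S_t=\sum_{s\le t}(y_s-\tau),\qquad \psi(\lambda)=\log\big(\tau e^{\lambda(1-\tau)}+(1-\tau)e^{-\lambda\tau}\big).
$$
By Jensen's inequality and Hoeffding's lemma,
$$
0<\psi(\lambda)\le\min\{|\lambda|,\lambda^2/8\}\qquad\text{for }\lambda\ne0. \tag{1}
$$
With $\lambda=\log\frac{\theta(1-\tau)}{\tau(1-\theta)}$, the likelihood ratio of $\theta$ to $\tau$ after $t$ rounds is $e^{\lambda S_t-t\psi(\lambda)}$. Let $\sigma$ be the image of the signed measure $(\theta-\tau)\,dG(\theta)$ under $\theta\mapsto\lambda$. Then $p^G_{t+1}-\tau$ has the sign of $u_\sigma(S_t,t)$, where
$$
u_\sigma(s,t)=\int e^{\lambda s-t\psi(\lambda)}\,d\sigma(\lambda).
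$$
The measure $\sigma$ is nonnegative to the right of zero and nonpositive to the left. We now study the zero set of functions of this form.

Let $\mu_+$ and $\mu_-$ be finite positive measures on $[0,\Lambda]$ and $[-\Lambda,0]$, each with some mass away from zero. The function $s\mapsto u_{\mu_+}(s,t)-u_{\mu_-}(s,t)$ increases strictly from $-\infty$ to $+\infty$. We call its zero $g_t$ the *boundary*. Put
$$
U_t=u_{\mu_+}(g_t,t)=u_{\mu_-}(g_t,t),\qquad v_t=g_t-g_{t-1},\qquad h_t=\log\frac{U_{t-1}}{U_t}.
$$
The next lemma is the main step. It shows that the slope $v_t$ can change only if the potential $h_t$ decreases.

**Lemma 2.** *For all $t\ge1$, we have $|v_t|<1$ and $0<h_{t+1}\le h_t\le\Lambda$. Moreover, with $\gamma_t=1-h_{t+1}/h_t$,*
$$
|v_{t+1}-v_t|\le4\gamma_t\qquad\text{and}\qquad|v_{t+1}-v_t|\le20\gamma_t\big(|v_t|+\sqrt{h_t}+\sqrt{\gamma_t}\big).
$$

*Proof.* Let $\mathbb E_\pm$ denote expectation under the probability measure $e^{\lambda g_t-t\psi(\lambda)}\,d\mu_\pm(\lambda)/U_t$. For both signs,
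$$
e^{h_t}=\mathbb E_\pm\, e^{\psi(\lambda)-\lambda v_t},\qquad e^{-h_{t+1}}=\mathbb E_\pm\, e^{-\psi(\lambda)+\lambda v_{t+1}}. \tag{2}
$$
Apply the first identity together with (1). On a side where $\lambda v_t\le0$, it gives $h_t>0$. On a side where $\lambda v_t\ge0$, it gives $h_t\le\Lambda$, and it would give $h_t\le0$ if $|v_t|\ge1$. Hence $|v_t|<1$.

Let $m_\pm=\mathbb E_\pm|\lambda|>0$ and $D_\pm=h_t-\mathbb E_\pm[\psi(\lambda)-\lambda v_t]$. Jensen's inequality applied to (2) gives
$$
D_\pm\ge0,\qquad h_{t+1}\le\mathbb E_\pm[\psi(\lambda)-\lambda v_{t+1}]\le2m_\pm . \tag{3}
$$
It follows that
$$
h_t-h_{t+1}\ge D_++m_+(v_{t+1}-v_t),\qquad h_t-h_{t+1}\ge D_--m_-(v_{t+1}-v_t). \tag{4}
$$
From now on, $m$, $D$ and $\mathbb E$ refer to the side with the smaller value of $m_\pm$. One of the two inequalities in (4) gives $h_t-h_{t+1}\ge m|v_{t+1}-v_t|\ge0$. Their average, with weights proportional to $m_-$ and $m_+$, gives $h_t-h_{t+1}\ge D/2$. Thus
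$$
|v_{t+1}-v_t|\le\gamma_th_t/m,\qquad D\le2\gamma_th_t. \tag{5}
$$
If $\gamma_t\le1/2$, then $h_t\le2h_{t+1}\le4m$ by (3), and the first bound of the lemma follows from (5). If $\gamma_t>1/2$, it follows from $|v_{t+1}-v_t|\le2$.

For the second bound, let $r=\max\{4|v_t|,\,3\sqrt{h_t},\,5\sqrt{\gamma_t}\}$. If $r\ge1$, the first bound implies the second, so assume $r<1$. Write $\zeta=\psi(\lambda)-\lambda v_t$. We claim that
$$
\zeta\le\frac{r|\lambda|}2+\frac{2(e^\zeta-1-\zeta)}{r^2}. \tag{6}
$$
Both terms on the right are nonnegative, and there are three cases.

- If $|\lambda|\le2r$, then $\zeta\le|\lambda|(|\lambda|/8+|v_t|)\le r|\lambda|/2$.
- If $|\lambda|>2r$ and $\zeta\le r^2$, then again $\zeta\le r|\lambda|/2$.
- If $\zeta>r^2$, then $\zeta\le\zeta^2/r^2\le2(e^\zeta-1-\zeta)/r^2$.

We have $\mathbb E\zeta=h_t-D$ and $\mathbb Ee^\zeta=e^{h_t}\le1+h_t+h_t^2$. Taking expectations in (6) and using $h_t\le r^2/9$ and $D\le2r^2h_t/25$, we get
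$$
h_t\le\frac{rm}2+\frac{2h_t^2+3D}{r^2}\le\frac{rm}2+\Big(\frac29+\frac6{25}\Big)h_t .
$$
Hence $h_t\le rm$, and (5) gives $|v_{t+1}-v_t|\le r\gamma_t$. ∎

### 3.2 Comparison with switching sequences

While the boundary moves in one direction, a Bayesian gains nothing by crossing it repeatedly. Lemma 2 limits how often the direction can change. Together, these facts give the following comparison.

**Proposition 1.** *Let $G\in\mathcal G_\varepsilon$, let $A$ be a threshold rule at $\tau$, and let $\delta\in[1/T,1]$. For every sequence of outcomes there is a sequence $b\in\{0,1\}^T$ with at most $C(V/\delta+\delta^{-2/3}\log T)$ constant pieces such that*
$$
\sum_{t=1}^T\big(A(p_t^G)-b_t\big)(y_t-\tau)\le2\delta T .
$$

*Proof.* Write $a_t=A(p^G_t)$. If $G$ does not charge both sides of $\tau$, then $a_t$ is constant and we take $b=a$. Otherwise $\tau\in(\varepsilon,1-\varepsilon)$, and $\sigma$ is supported in $[-\Lambda,\Lambda]$ with $\Lambda=2\log(1/\varepsilon)$.

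*Step 1: replacing the mass near zero.* Let $\rho=1/(20T^3)$. For $|\lambda|\le\rho$, $|s|\le T+1$ and $0\le t\le T$, we have $|\lambda s-t\psi(\lambda)|\le3T|\lambda|\le1$, and so
$$
\big|e^{\lambda s-t\psi(\lambda)}-1-\lambda s\big|\le9T^2\lambda^2+T\lambda^2/8\le|\lambda|/(2T). \tag{7}
$$
Let $c_0=\sigma((-\rho,\rho))$ and $M=\int_{(-\rho,\rho)}\lambda\,d\sigma=\int_{(-\rho,\rho)}|\lambda|\,d|\sigma|$. Define $\tilde\sigma$ by replacing the restriction of $\sigma$ to $(-\rho,\rho)$ with three point masses: $c_0$ at zero, $M/(2\rho)$ at $\rho$, and $-M/(2\rho)$ at $-\rho$.

By (7), the removed part and the inserted part each contribute $c_0+Ms$ to $u$, up to an error of at most $M/(2T)$. The contribution of the remaining part is nondecreasing in $s$. Therefore
$$
u_{\tilde\sigma}(s-1/T,t)\le u_\sigma(s,t)\le u_{\tilde\sigma}(s+1/T,t)\qquad\text{for }|s|\le T,\ 0\le t\le T.
$$
Let $\mu_+$ and $\mu_-$ be the positive and negative parts of $\tilde\sigma$. They satisfy the assumptions of Section 3.1, and at least one of them gives no mass to $(-\rho,\rho)$. Define $g_t$, $v_t$ and $h_t$ from these measures, and put $Z_t=S_t-g_t$. The last display shows that
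$$
a_t=1\ \Rightarrow\ Z_{t-1}\ge-1/T,\qquad a_t=0\ \Rightarrow\ Z_{t-1}\le1/T. \tag{8}
$$

*Step 2: counting changes of direction.* Call an interval of rounds *one-sided* if $v_t\le\delta$ throughout it, or $v_t\ge-\delta$ throughout it. We show that $\{1,\dots,T\}$ splits into at most $C(V/\delta+\delta^{-2/3}\log T)$ one-sided intervals.

Let $t^*$ be the last round with $h_t\ge\rho\delta$, and let $t^*=0$ if there is none. Suppose that $\mu_+$ is supported in $[\rho,\Lambda]$. Then $v_t<-\delta$ implies $h_t\ge\rho\delta$ by (2), so the rounds after $t^*$ form a one-sided interval. The same holds by symmetry if $\mu_-$ is supported in $[-\Lambda,-\rho]$.

Split $\{1,\dots,t^*\}$ greedily into maximal one-sided intervals, and let $w_t$ be $v_t/\delta$ clipped to $[-1,1]$. Every interval but the last, extended by one round, contains a round with $w_t=1$ and a round with $w_t=-1$. So the total number of intervals is at most $2+\frac12\sum_{t<t^*}|w_{t+1}-w_t|$. We bound this sum in two ranges of $h_t$, using $\gamma_t\le\min\{1,\log(h_t/h_{t+1})\}$.

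In rounds with $h_t\ge1$, Lemma 2 gives $|w_{t+1}-w_t|\le4\gamma_t/\delta$. These rounds contribute at most $4(1+\log\Lambda)/\delta\le CV/\delta$.

For rounds with $\rho\delta\le h_t<1$, we use
$$
|w_{t+1}-w_t|\le\min\Big\{2,\ \frac{4|v_{t+1}-v_t|}{\max\{\delta,|v_t|\}}\Big\}.
$$
This is clear when $|v_t|\le2\delta$. When $|v_t|>2\delta$, it holds because $w_{t+1}=w_t$ unless $|v_{t+1}-v_t|>|v_t|/2$. By the second bound of Lemma 2,
$$
|w_{t+1}-w_t|\le\frac{80\gamma_t\sqrt{h_t}}\delta+80\gamma_t+\min\Big\{2,\frac{80\gamma_t^{3/2}}\delta\Big\}\le\frac{80\gamma_t\sqrt{h_t}}\delta+\frac{104\gamma_t}{\delta^{2/3}},
$$
where we used $\min\{2,x\}\le2^{1/3}x^{2/3}$. Since $\gamma_t\sqrt{h_t}\le2(\sqrt{h_t}-\sqrt{h_{t+1}})$, the first terms sum to at most $160/\delta$. Over the same rounds, $\sum\gamma_t\le1+\log(1/(\rho\delta))\le C\log T$. This proves the claimed count.

*Step 3: one switch per interval.* Let $I$ be an interval with first round $i$ on which $v_t\le\delta$. If $a_t=1$ throughout $I$, set $b_t=1$ on $I$. Otherwise let $j$ be the last round of $I$ with $a_j=0$, and set $b_t=\mathbb 1\{t>j\}$ on $I$.

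Write $x^+=\max\{x,0\}$. We have $y_t-\tau=Z_t-Z_{t-1}+v_t$, and (8) gives $a_tZ_{t-1}\ge Z_{t-1}^+-1/T$. Hence
$$
\sum_{t\in I}(a_t-b_t)(y_t-\tau)=\sum_{t=i}^{j-1}a_t(y_t-\tau)\le\sum_{t=i}^{j-1}\Big(Z_t^+-Z_{t-1}^++\frac1T+\delta\Big)\le2\delta|I|,
$$
because $Z_{j-1}^+\le1/T\le\delta$ by (8). On an interval where $v_t\ge-\delta$, apply the same argument to $1-a_t$, $1-b_t$, $-Z_t$ and $-v_t$. Summing over the intervals completes the proof. ∎

### 3.3 Minimizing the regret

By Proposition 1, it is enough to track switching sequences at every threshold. The forecaster in Figure 1 runs gradient descent at all thresholds and combines the iterates into one distribution.

> **Input:** a step size $\eta\in(0,1]$.
>
> **Initialize:** $x_1(\tau)=1-\tau$ for $\tau\in[0,1]$.
>
> **For** $t=1,\dots,T$:
> 1. Draw $\hat p_t\in[0,1]$ so that $\mathbb P(\hat p_t>\tau)=x_t(\tau)$ for all $\tau$.
> 2. Observe $y_t$.
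> 3. Let $x_{t+1}(\tau)$ be $x_t(\tau)+\eta(y_t-\tau)$ clipped to $[0,1]$.

*Figure 1: The forecaster for two outcomes.*

By induction, $x_t$ is continuous and nonincreasing, with $x_t(0)=1$ and $x_t(1)=0$. So the law of $\hat p_t$ is well defined and has no atoms. The forecaster does not depend on the loss.

**Theorem 1.** *Let $k=2$ and $\eta=\min\{1,(V/T)^{1/3}\}$. For every proper loss with values in $[0,1]$ and every sequence of outcomes, the forecaster in Figure 1 satisfies*
$$
\mathfrak R_T\le C\min\{T,\;V^{1/3}T^{2/3}\}.
$$

*Proof.* We may assume $V\le T$. Then $\eta=(V/T)^{1/3}\in[1/T,1]$. Fix $G\in\mathcal G_\varepsilon$ and a threshold rule $A$ at $\tau$, and abbreviate $x_t=x_t(\tau)=\mathbb EA(\hat p_t)$. For $\beta\in\{0,1\}$, clipping does not increase the distance to $\beta$, so
$$
(\beta-x_t)(y_t-\tau)\le\frac{(x_t-\beta)^2-(x_{t+1}-\beta)^2}{2\eta}+\frac\eta2 .
$$
Let $b$ be the sequence given by Proposition 1 with $\delta=\eta$. Summing the last display over each constant piece of $b$, we obtain
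$$
\sum_{t=1}^T\big(A(p^G_t)-\mathbb EA(\hat p_t)\big)(y_t-\tau)\le C\Big(\frac V{\eta^2}+\frac{\log T}{\eta^{5/3}}+\eta T\Big)\le CV^{1/3}T^{2/3}.
$$
The last step uses $V>0.32$ and $T^{5/9}\log T\le CT^{2/3}$. Integrating over the rules $A_c$ of Lemma 1 gives the theorem. ∎

*Remark 1.* For the zero-one loss only $x_t(1/2)$ is needed. The learner is then a single saturating counter.

*Remark 2.* The Bayesian guesses themselves have no small cover. Choose distinct $\theta_1,\dots,\theta_n\in(1/2,3/4)$ with $n=\lceil T/2\rceil$, and give $\theta_j$ and $1-\theta_j$ weights proportional to $1+e_j$ and $1-e_j$. After $i$ zeros and $i$ ones, the guess is determined by the sign of $\sum_je_j(2\theta_j-1)(\theta_j(1-\theta_j))^i$. A Vandermonde matrix is invertible, so small numbers $e_j$ realize every pattern of signs for $i=0,\dots,n-1$.

### 3.4 Lower bound

Theorem 1 is optimal in both $T$ and $\varepsilon$.

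**Theorem 2.** *Let $k=2$ and let $\ell$ be the zero-one loss. For every learner there is a sequence of outcomes such that*
$$
\mathfrak R_T\ge\frac1C\min\{T,\;V^{1/3}T^{2/3}\}.
$$

The proof, given in Appendix A, builds a prior whose atoms take over the posterior one after another at prescribed times. Theorems 1 and 2 show that sublinear regret is possible exactly when $\log\log(1/\varepsilon)=o(T)$. In particular, some restriction on the priors is necessary, but even $\varepsilon=e^{-T}$ costs only a factor $(\log T)^{1/3}$.

## 4 Many outcomes: zero-one loss

Remark 2 shows that a prior can encode arbitrary guesses at ties. With two outcomes this brings little benefit, because returning to a tie costs the Bayesian a mistake. A third outcome allows a return at no cost relative to the learner.

**Theorem 3.** *Let $k\ge3$ and $\varepsilon\le1/(13k)$, and let $\ell$ be the zero-one loss. For every learner there is a sequence of outcomes such that $\mathfrak R_T\ge T/8$.*

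*Proof.* First let $\mathcal Y=\{1,2,3\}$. Let $n_y(t)$ count the outcome $y$ in the first $t$ rounds, and put $Z_t=2n_3(t)-n_2(t)$. Draw $y_{t+1}$ uniformly from $\{1,2\}$ if $Z_t\ge0$, and uniformly from $\{2,3\}$ otherwise. Any learner makes at least $T/2$ mistakes in expectation.

Given the sequence, we construct a prior from numbers $a_j\in(4,6)$ and $e_j\in(-1/2,1/2)$, for $j=1,\dots,T$. Its atoms are
$$
\frac{(a_j,3,4)}{a_j+7}\ \text{ with weight }\propto\frac{1+e_j}{a_j-3},\qquad\frac{(a_j,6,1)}{a_j+7}\ \text{ with weight }\propto\frac1{6-a_j}.
$$
All coordinates exceed $1/13$. Outcome $3$ is less likely than outcome $1$ under every atom, so it is never guessed. The difference $p^G_{t+1}(1)-p^G_{t+1}(2)$ is a positive multiple of
$$
\sum_{j=1}^Tf_t(a_j)\big((1+e_j)2^{Z_t}-1\big),\qquad\text{where } f_t(a)=\frac{a^{n_1(t)}}{(a+7)^{t+1}}.
$$
Whatever the $a_j$ and $e_j$ are, the Bayesian guesses $1$ when $Z_t>0$ and $2$ when $Z_t<0$. In these rounds it errs with probability $1/2$.

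When $Z_t=0$, the guess is determined by the sign of $\sum_je_jf_t(a_j)$. The rational functions $f_0,\dots,f_{T-1}$ have poles of different orders at $-7$, so they are linearly independent on $(4,6)$. We can therefore choose the $a_j$ so that the matrix $(f_t(a_j))$ is invertible. Solving a linear system and scaling down the solution gives numbers $e_j$ for which the guess is correct whenever $Z_t=0$. Hence the expected regret is at least $\frac12\sum_{t=0}^{T-1}\mathbb P(Z_t=0)$.

Let $Q=\sum_{t=0}^{T-1}\mathbb P(Z_t\ge0)$. The process $Z_t$ never exceeds $1$. Its drift is $-1/2$ when $Z_t\ge0$ and $1/2$ otherwise. Thus $1\ge\mathbb EZ_T=T/2-Q$. From both $0$ and $1$, the next state is $0$ with probability $1/2$. Since $Z_0=0$,
$$
\sum_{t=0}^{T-1}\mathbb P(Z_t=0)\ge1+\frac{Q-1}2\ge\frac T4 .
$$

For $k>3$, give each additional outcome probability $1/(13k)$ under every atom, and scale the first three coordinates by a common factor. The posterior and the guesses do not change. ∎

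## 5 Many outcomes: Lipschitz losses

Theorem 3 relies on very small differences between predictive probabilities, to which a Lipschitz loss is insensitive. For such losses we use the convex function
$$
\Phi(z)=\log\int\prod_y\theta_y^{z_y}\,dG(\theta),\qquad z\in\mathbb R^k .
$$
Let $z_{t,y}$ be the vector of counts of $(y_1,\dots,y_{t-1},y)$. Then $p_t^G(y)$ is proportional to $e^{\Phi(z_{t,y})}$. We show that $o(T)$ tangent planes approximate $\Phi$ at all these points.

### 5.1 Convex functions along a path

Let $c\ge1$ be an integer. A *$c$-chain* in $\mathbb R^d$ is a sequence of pairs of vectors $(x_i,u_i)$, $i=1,\dots,N$, such that, in the Euclidean norm,
$$
\|u_i\|\le1,\qquad\sum_{i<N}\|x_{i+1}-x_i\|\le cN,\qquad\langle x_i-x_j,u_i-u_j\rangle\ge1\ \text{ for all }i\ne j .
$$

**Lemma 3.** *Every $c$-chain in $\mathbb R^d$ has fewer than $(2c)^{E_d}$ terms, where $E_d=41^d\,d!$.*

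*Proof.* We use induction on $d$. For $d=0$ a chain has at most one term. For $d\ge1$, let
$$
n=(16c)^{E_{d-1}},\qquad R=4cn,\qquad r=1/(2Rn).
$$
Since $n\le(2c)^{4E_{d-1}}$, we may assume $N\ge n$. Form $\lfloor N/n\rfloor\ge N/(2n)$ disjoint windows of $n$ consecutive terms. Call a window *short* if the path through its points $x_i$ has length at most $R$. At least half of the windows are short.

Fix a short window and a unit vector $e$. The numbers $\langle u_i,e\rangle$ in this window span a range of at least $1/(2R)$. Otherwise, projecting onto $e^\perp$ and doubling the $x_i$ would give an $8c$-chain with $n$ terms in dimension $d-1$, contrary to the induction hypothesis. Let $\bar u$ be the mean of the $u_i$ in the window. It follows that
$$
\max_i\,\langle u_i-\bar u,e\rangle\ge r\qquad\text{for every unit vector }e. \tag{9}
$$

Now take two short windows whose means are within distance $r$. Let $x$ and $x'$ be their first points. The definition of a chain gives $\|x-x'\|\ge1/2$. Put $e=(x-x')/\|x-x'\|$. By (9), there are terms $i$ in the first window and $j$ in the second with $\langle u_i-u_j,e\rangle\le-r$. Therefore
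$$
0\le\langle x_i-x_j,u_i-u_j\rangle\le-r\|x-x'\|+4R,
$$
so that $\|x-x'\|\le4R/r$.

The unit ball can be covered by $(5/r)^d$ sets of diameter at most $r$. Among the short windows whose means lie in one such set, the first points are $1/2$-separated and lie in a ball of radius $4R/r$. Comparing volumes, there are at most $(17R/r)^d$ of them. Hence
$$
N\le4n\,(85R/r^2)^d<4n\,(2^{15}c^3n^5)^d\le(2c)^{2+4E_{d-1}+d(15+20E_{d-1})}\le(2c)^{E_d}. \qquad∎
$$

### 5.2 Minimizing the regret

We use the standard guarantee for exponential weights: against $M$ experts with losses in $[0,1]$, the expected regret is at most $\sqrt{(T/2)\log M}$ (Cesa-Bianchi and Lugosi, 2006).

**Theorem 4.** *Let $\ell$ be $\kappa$-Lipschitz and put $\Gamma=\sqrt k\log(1/\varepsilon)$. There is a learner such that, for every sequence of outcomes,*
$$
\mathfrak R_T\le C\big(\kappa+\sqrt{k\log T}\big)\,\Gamma^{1/3}\,T^{1-1/(3E_k+2)} .
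$$

*Proof.* Let $\alpha=2\Gamma^{1/3}T^{-1/(3E_k+2)}$. The bound is trivial if $\alpha>1$, so assume $\alpha\le1$. Then $1\le\Gamma\le T$.

Fix a prior and a sequence. The gradient of $\Phi$ is an average of the vectors $(\log\theta_y)_y$, so its norm is at most $\Gamma$. Go through the points $z_{t,y}$ in order of $t$. Select a point if $\Phi$ there exceeds, by more than $\alpha$, the tangent plane at every previously selected point. Let $N$ be the number of selected points. By construction, the maximum of their tangent planes is within $\alpha$ of $\Phi$ at every $z_{t,y}$.

We claim that $N<\alpha^2T$. By the selection rule and convexity, any two selected points satisfy
$$
\langle z-z',\nabla\Phi(z)-\nabla\Phi(z')\rangle>\alpha .
$$
Points from rounds $t\le t'$ are at distance at most $t'-t+2$, so the path through the selected points has length at most $T+2N$. If $N\ge\alpha^2T$, the pairs $(\Gamma z/\alpha,\nabla\Phi(z)/\Gamma)$ therefore form a $c$-chain with $c=\lceil3\Gamma/\alpha^3\rceil\le4\Gamma/\alpha^3$. Lemma 3 then gives
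$$
N<(8\Gamma/\alpha^3)^{E_k}=T^{3E_k/(3E_k+2)}\le\alpha^2T,
$$
a contradiction.

The $k+1$ coefficients of each tangent plane lie in $[-T^2,T^2]$. Rounding them to the nearest multiples of $T^{-2}$ changes the value at any $z_{t,y}$ by at most $1/T\le\alpha$.

Create one expert for each tuple of $\lfloor\alpha^2T\rfloor$ affine functions with coefficients on this grid. If $\tilde\Phi$ is the maximum of the tuple, the expert forecasts probabilities proportional to $e^{\tilde\Phi(z_{t,y})}$. The set of experts depends on neither the prior nor the sequence, and the logarithm of its size is at most $C\alpha^2Tk\log T$.

For one of these experts, $|\tilde\Phi-\Phi|\le2\alpha$ at every $z_{t,y}$. Its forecasts are within $2(1-e^{-4\alpha})\le8\alpha$ of $p^G_t$ in $\ell_1$ distance. Exponential weights over the experts therefore has regret at most $8\kappa\alpha T+C\alpha T\sqrt{k\log T}$. ∎

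### 5.3 Lower bound

The exponent in Theorem 4 approaches one quickly as $k$ grows. The next result, proved in Appendix B, shows that this is unavoidable even for the squared error.

**Theorem 5.** *Let $k\ge7$, $d=\lfloor(k-5)/2\rfloor$ and $\varepsilon\le1/(9k)$. There is a function $f:\mathcal Y\to\{-1,0,1\}$ such that, for the $1$-Lipschitz proper loss $\ell(p,y)=\frac14(\mathbb E_pf-f(y))^2$, every learner has*
$$
\mathfrak R_T\ge\frac{T^{1-2^{1-d}}}{1024\,k^4}
$$
*on some sequence of outcomes.*

In particular, the regret per round is at least $1/(Ck^4)$ for all $T\le2^{2^d}$.

## 6 Conclusion

We have studied prediction of individual sequences against Bayesian strategies with priors of arbitrary shape. For two outcomes, the minimax number of extra mistakes is determined up to a constant, and one forecaster attains this rate for every bounded loss. For more outcomes, the zero-one loss forces linear regret, while Lipschitz losses allow sublinear regret.

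The rates for Lipschitz losses are not tight. The gap between the optimal exponent and one lies between $2^{-O(k\log k)}$ and $2^{-\Omega(k)}$, and the learner of Theorem 4 is not computationally efficient. For two outcomes, we do not know whether the squared error admits a rate better than $T^{2/3}$.

## Appendix A. Proof of Theorem 2 (Lower bound for two outcomes)

Write the outcomes as signs $\xi_t=2y_t-1$, and let $X_t=\xi_1+\dots+\xi_t$. Let $n$ be the smallest multiple of $10$ with $n\ge60000$ and $n^3\ge60000\,T/V$. Put
$$
L=n^2,\qquad m=\lceil T/L\rceil,\qquad\Delta=\frac1{20n},\qquad W=200n,\qquad\beta=\frac{60000}n .
$$
Then $\beta\le1$ and $(m-1)\beta\le V$. We show that the expected regret is at least $T/(200n)$, which implies the theorem.

*The sequence.* Block $i$ consists of the rounds $(i-1)L<t\le iL$. Draw independent uniform signs $\omega_1,\dots,\omega_m$. Round $t$ is *forced* if $|X_{t-1}|=W$, and then $\xi_t=-\operatorname{sign}(X_{t-1})$. In any other round of block $i$, draw $\xi_t$ with conditional mean $\Delta\omega_i$. Thus $|X_t|\le W$ for all $t$.

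*The prior.* Let $\lambda_i=\frac14(1+\beta)^{m-i}$ and $q_i=\log\cosh\lambda_i$. Atom $i$ gives the sign $\xi$ probability $e^{\omega_i\lambda_i\xi}/(2\cosh\lambda_i)$. Since $\lambda_i\le e^V/4=\frac14\log(1/\varepsilon)$, these probabilities are at least $1/(1+\varepsilon^{-1/2})\ge\varepsilon$.

Give atom $i$ weight proportional to $e^{c_i}/\tanh\lambda_i$, where $c_1=0$ and $c_{i+1}=c_i-iL(q_i-q_{i+1})$. This prior depends only on $\omega$. The predictive mean of $\xi_{t+1}$ has the sign of
$$
\sum_{i=1}^m\omega_ie^{H_i(t)},\qquad\text{where } H_i(t)=c_i-tq_i+\omega_i\lambda_iX_t .
$$
For $i<m$ we have
$$
\big|H_{i+1}(t)-H_i(t)-(t-iL)(q_i-q_{i+1})\big|\le2W\lambda_i,\qquad q_i-q_{i+1}\ge\tanh(\tfrac14)\,\frac{\beta\lambda_i}{1+\beta}\ge\frac{\beta\lambda_i}{10}.
$$
Note that $\beta L/100=3W$. So whenever $|t-iL|\ge L/10$, the difference $H_{i+1}(t)-H_i(t)$ has the sign of $t-iL$ and absolute value at least $W\lambda_i\ge\log4$.

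Call round $t$ *regular* if $|t-1-iL|\ge L/10$ for all $i=1,\dots,m-1$. At most $(m-1)L/5\le T/5$ rounds are not regular. In a regular round of block $j$, the terms $e^{H_i(t-1)}$ decrease by a factor of at least four with each step away from $i=j$. The $j$th term exceeds the sum of all the others, so the Bayesian guesses $\omega_j$.

*The signs are hidden.* The outcomes before block $i$ are independent of $\omega_i$. Given these outcomes, the Kullback–Leibler divergence between the laws of block $i$ under $\omega_i=1$ and $\omega_i=-1$ is at most
$$
L\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{2L\Delta^2}{1-\Delta}.
$$
By Pinsker's inequality, for $t$ in block $i$ and any function $\varphi$ with values in $[-1,1]$,
$$
\big|\mathbb E[\omega_i\,\varphi(\xi_1,\dots,\xi_{t-1})]\big|\le0.06. \tag{10}
$$
Let $F$ be the expected number of forced rounds. We have $X_t^2-X_{t-1}^2=1+2X_{t-1}\xi_t$. Applying (10) to $X_{t-1}\mathbb 1\{|X_{t-1}|<W\}/W$ gives
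$$
0\le\mathbb EX_T^2\le T-2WF+0.12\,W\Delta T .
$$
Since $1/(2W)=0.05\Delta$, it follows that $F\le0.11\,\Delta T$.

*The regret.* Let $\hat\xi_t$ be the guess of the learner and $\xi^G_t$ that of the Bayesian. By (10),
$$
\mathbb E\sum_t\hat\xi_t\xi_t\le F+0.06\,\Delta T\le0.17\,\Delta T .
$$
The guess $\xi^G_t$ is determined by $\omega$ and the past. Given these, the mean of $\xi^G_t\xi_t$ in block $i$ is at least $\Delta\omega_i\xi^G_t-2\cdot\mathbb 1\{t\text{ is forced}\}$. Hence
$$
\mathbb E\sum_t\xi^G_t\xi_t\ge\Big(\frac45-\frac15\Big)\Delta T-2F\ge0.38\,\Delta T .
$$
The expected numbers of mistakes differ by half the difference of these two sums. This is at least $0.1\,\Delta T=T/(200n)$. ∎

## Appendix B. Proof of Theorem 5 (Lower bound for Lipschitz losses)

We store an independent sign in each atom of the prior, and use outcomes with $f=0$ to move the posterior from one atom to the next.

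Name the outcomes $\mathsf a,\mathsf b,\mathsf a',\mathsf b'$ and $\uparrow_i,\downarrow_i$ for $i=1,\dots,d$. Call the remaining one or two outcomes *idle*. Let $f(\mathsf a)=1$, $f(\mathsf b)=-1$, and $f=0$ elsewhere. Put
$$
b=\big\lceil T^{2^{-d}}\big\rceil,\qquad m_i=b^{2^{i-1}},\qquad P=8kdb,\qquad\Delta=\frac1{2P},\qquad s=\frac{3k\Delta}2\le\frac12 .
$$
Let $\mathcal Z=\prod_{i=1}^d\{0,\dots,m_i-1\}$, and draw independent uniform signs $\omega_z$ for $z\in\mathcal Z$. Note that $m_1\cdots m_{i-1}=m_i/b$ and $|\mathcal Z|=b^{2^d-1}\ge T/b$.

*The sequence.* Visit the points of $\mathcal Z$ in the usual snake order, starting at the origin. Move number $j$ changes coordinate $i$ by $\pm1$, where $i$ is the largest index such that $m_1\cdots m_{i-1}$ divides $j$. For this move, output $4km_i$ copies of $\uparrow_i$ or $\downarrow_i$, according to its direction.

At each visited point $z$, output $\mathsf a\mathsf a'$ if $\omega_z=1$ and $\mathsf b\mathsf b'$ otherwise. The first round of such a pair is a *test*. Truncate the sequence at length $T$, or pad it with an idle outcome.

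Among the first $j$ moves, at most $jb/m_i$ change coordinate $i$. So at most $j(2+4kdb)\le jP$ rounds precede test number $j+1$. Hence there are at least $T/P$ tests.

*The prior.* Atom $z$ has weight proportional to $e^{-2k\|z\|^2}$ and probabilities
$$
\theta_{\uparrow_i}=\frac{e^{z_i/m_i}}{3k},\qquad\theta_{\downarrow_i}=\frac{e^{-z_i/m_i}}{3k},\qquad\theta_{\mathsf a}=\theta_{\mathsf b'}=\frac{1+s\omega_z}{3k},\qquad\theta_{\mathsf b}=\theta_{\mathsf a'}=\frac{1-s\omega_z}{3k}.
$$
These sum to at most $\cosh(1)/3<0.52$, and the idle outcomes share the rest equally. Every probability is at least $1/(9k)$. The mean of $f$ under atom $z$ is $\Delta\omega_z$.

Completed pairs $\mathsf a\mathsf a'$ and $\mathsf b\mathsf b'$ have the same likelihood under all atoms. Just before the test at $z^*$, the number of copies of $\uparrow_i$ minus the number of copies of $\downarrow_i$ is $4km_iz_i^*$. The posterior weight of $z$ is therefore proportional to $e^{-2k\|z-z^*\|^2}$. In particular, the posterior mass of $z^*$ is at least
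$$
\Big(\sum_{j\in\mathbb Z}e^{-2kj^2}\Big)^{-d}\ge(1+3e^{-2k})^{-d}\ge\frac34 .
$$

*The regret.* Let $\nu_t$ be the mean of $f$ under $p_t^G$. Then $|\nu_t|\le\Delta$ in every round, and $\nu_tf(y_t)\ge\Delta/2$ at every test. Since $f(y_t)=0$ in all other rounds,
$$
\sum_{t=1}^T\big((\nu_t-f(y_t))^2-f(y_t)^2\big)\le T\Delta^2-\frac{T\Delta}P=-\frac T{4P^2}.
$$
Given the past outcomes, $f(y_t)$ has mean zero. So the corresponding sum for any learner has nonnegative expectation. The expected regret is thus at least $T/(16P^2)$, and the theorem follows from $P\le8k^2T^{2^{-d}}$. ∎
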